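# Choosing the number of inner iterations in Clayton's buffered sampler

Claude

*Autonomous unpublished manuscript*

## Abstract

Clayton's sampler draws a hyperparameter from a buffer of its last $B$ values and then runs $G$ iterations of an inner sampler for the remaining parameters. We ask what this algorithm converges to and how large $G$ must be, assuming that $G$ has a fixed distribution and that new hyperparameter values are drawn exactly. The answer compares a uniform error bound $\varepsilon$ for the inner run with the speed of the ideal two-block Gibbs sampler. Under a minorization condition on the inner run, we bound the bias and the mixing time for every $B$ when $\varepsilon$ is at most one sixth of the reciprocal of the ideal separation time. Under a majorization condition and from a warm start, we bound the $\chi^2$ error uniformly in $B$ when $\varepsilon$ is less than the ideal spectral gap $g$. A family of $2\times2$ tables shows that this threshold is exact and that, beyond it, mixing can take time exponential in $B$. For accept–reject inner samplers, and ideal chains with transition densities bounded above and below, the limit as $B\to\infty$ is a quasi-stationary distribution. For each such target, keeping the worst-case bias below $1/4$ requires a fixed $G$ of order $\log(1/g)$, but a geometric $G$ with mean of order $1/g$. We also give exact formulas for a Gaussian example and for the asymptotic variance under exact inner draws.

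*Keywords:* Markov chain Monte Carlo; Gibbs sampler; Data augmentation; Quasi-stationary distribution; Spectral gap; Asymptotic variance

## 1. Introduction

Markov chain Monte Carlo routines for hierarchical models commonly alternate between a hyperparameter $\gamma$ and a vector $\theta$ of lower-level parameters. Strong dependence between the two produces highly autocorrelated output, and it is tempting to break the correlation by conditioning on an older value of $\gamma$. Clayton (1991) introduced such a device for the gamma frailty model. There $\gamma$ is the frailty variance, and $\theta$ collects the regression coefficients, frailties and baseline hazard. Levine et al. (2005) use this routine to motivate their adaptive componentwise Hastings sampler. For a general target $\pi(d\theta,d\gamma)$ it takes the following form.

**Algorithm 1.1.** Buffered sampler

1. `Initialize` $\theta_0$ and the buffer $\gamma_{1-B},\dots,\gamma_0$.
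2. At iteration $t\ge1$:
   - a. `Draw` $J_t$ uniformly from $\{1,\dots,B\}$ and put $\gamma^*=\gamma_{t-J_t}$.
   - b. `Run` $G_t$ iterations of a sampler with stationary distribution $\pi(\cdot\mid\gamma^*)$, starting from $\theta_{t-1}$. Call the result $\theta_t$.
   - c. `Generate` $\gamma_t\sim\pi(\cdot\mid\theta_t)$.

We take the $G_t$ to be independent copies of a positive integer random variable $G$. Clayton's choices are $B=100$ and $G=10$. Levine et al. instead repeat the inner sweep with a selection probability $\alpha_1$, tuned by a lag-two approximation to the asymptotic variance. For a given $\alpha_1$, this makes $G$ geometric.

Levine et al. treat the choice of $G$ as a matter of efficiency. It is also a matter of correctness. When $B>1$, the inner run starts from a value of $\theta$ that belongs to a different hyperparameter, so $\pi$ need not be stationary. What does the algorithm converge to, and how large must $G$ be for the limit to be close to $\pi$? We know of no earlier answer. Ours is in terms of the error $\varepsilon$ of the inner run, and the separation time $\tau$ and spectral gap $g$ of the ideal Gibbs sampler.

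- Under the uniform error conditions of Section 2, $\varepsilon\tau\le1/6$ gives a mixing bound, and $\varepsilon<g$ gives a $\chi^2$ bound from a warm start. Neither threshold depends on $B$. The first is sharp within a factor $6\log2$, and the second is exact.
- For accept–reject inner samplers, under a bounded density condition, a long buffer samples the ideal chain *conditioned on the inner run never failing*. This identity locates the critical $\varepsilon$ between $g/10$ and $4g$ for every such target.
- With exact inner draws and $\tau<\infty$, lengthening the buffer lowers the lag-two risk of a function of $\gamma$ while raising its true asymptotic variance, apart from a degenerate case.

The closest earlier work concerns asynchronous Gibbs sampling (Johnson et al., 2013; De Sa et al., 2016). De Sa et al. show by example that stale values can cause bias and exponential slowdown. Their mixing bound assumes Dobrushin's condition, and their bias bounds grow with the delay. In the two-block setting considered here, we need only convergence of the ideal chain, and our bias bounds are free of the delay. Plummer (2015) observes a related dependence on the inner sampler in "cut" algorithms.

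Our upper bounds have the form of the perturbation bounds of Mitrophanov (2005) and Negrea and Rosenthal (2017). Those results compare two Markov kernels on one space, whereas our sampler is Markov only on $B$ copies of that space. Resampling from the past is a known way to simulate quasi-stationary distributions deliberately (Aldous et al., 1988; Del Moral and Miclo, 2004). Here it happens unintentionally. The difficulty is separate from the failures of adaptation found by Łatuszyński et al. (2013), since nothing in Algorithm 1.1 adapts.

Section 2 sets up the notation, and Section 3 gives the upper bounds. Section 4 identifies the limit and proves sharpness. Sections 5 and 6 treat a Gaussian example and exact inner draws. Section 7 discusses implementation, and the proofs are collected in Appendix A.

## 2. Ideal and inner samplers

Let $\pi$ be a probability distribution on a product of two standard Borel spaces, with marginals $\pi_\Theta$ and $\pi_\Gamma$ and fixed versions of its conditionals. The ideal sampler for $z=(\theta,\gamma)$ has kernel

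$$T(z,dz')=\pi(d\theta'\mid\gamma)\,\pi(d\gamma'\mid\theta').$$

Denote its $\gamma$-chain by $P$ and its $\theta$-chain by $\widetilde P$. Both are self-adjoint and nonnegative on $L^2$, and they have the same norm $1-g$ on functions of mean zero (Liu et al., 1994). The separation time is

$$\tau=\min\{k\ge1:\ T^k(z,\cdot)\ge\pi/2\ \text{ for all }z\}.$$

If $\tau<\infty$, then $g>0$.

Let $K_\gamma(\theta,\cdot)$ be the kernel of step 2b, averaged over $G$. We measure its error by a number $\varepsilon\in[0,1)$ in one of two ways. For all $\theta$ and $\gamma$,

$$K_\gamma(\theta,\cdot)\ge(1-\varepsilon)\,\pi(\cdot\mid\gamma),\tag{L}$$

or, for some $\varepsilon_1,\varepsilon_2\ge0$ with $\varepsilon_1+\varepsilon_2=\varepsilon$,

$$K_\gamma(\theta,\cdot)\le\varepsilon_1\delta_\theta+(1+\varepsilon_2)\,\pi(\cdot\mid\gamma).\tag{U}$$

The point mass in (U) allows for rejections. If one inner iteration satisfies (L) with error $\rho$, then the whole run satisfies (L) with $\varepsilon=E\rho^G$. On a finite space with $\pi>0$, any irreducible aperiodic inner sampler satisfies both conditions once $G$ is large enough.

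Put $Z_t=(\theta_t,\gamma_t)$. The window $W_t=(Z_{t-B+1},\dots,Z_t)$ is a Markov chain; the values of $\theta_t$ for $t<0$ are immaterial. Under (L), given the past and $J_t$,

$$Z_t\sim(1-\varepsilon)\,T(Z_{t-J_t},\cdot)+\varepsilon\,H(Z_{t-J_t},Z_{t-1},\cdot)\tag{1}$$

for some Markov kernel $H$. With positive probability, $\tau+B-1$ successive iterations all have $J_t=1$ and use the first term of (1). Hence, if $\tau<\infty$, the window satisfies Doeblin's condition and has a unique stationary distribution. We write $\mu_B$ for the stationary law of $Z_t$. Note that $\mu_1=\pi$ for every choice of $G$.

Throughout, $\|\cdot\|_{TV}$ is the supremum over measurable sets, and $\mathcal L$ denotes a law.

## 3. Convergence for arbitrary buffer lengths

### 3.1. Separation time

**Theorem 3.1.** *Suppose that*

a. *the inner run satisfies* (L)*; and*

b. $\tau<\infty$.

*Then $\|\mu_B-\pi\|_{TV}\le2\varepsilon\tau$ for every $B$. If also $\varepsilon\tau\le1/6$, then any two runs $W$ and $W'$ satisfy*

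$$\|\mathcal L(W_n)-\mathcal L(W_n')\|_{TV}\le3B\exp\{-n/(4\tau B)\}.$$

For intuition, trace the dependence of the final window backwards in time. By (1), a line of dependence branches with probability $\varepsilon$ at each step, and it has an even chance of ending after $\tau$ uninterrupted steps. Such backward constructions appear in Krone and Neuhauser (1997) and Lubetzky and Sly (2016). The extra difficulty here is that $T$ need not contract in one step, and a merger of two lines destroys the progress of both. The proof handles this by weighting each line by its age.

### 3.2. Spectral gap

The next result does not require uniform ergodicity.

**Theorem 3.2.** *Suppose that*

a. *the inner run satisfies* (U) *with $\varepsilon<g$; and*

b. *each of $\theta_0,\gamma_{1-B},\dots,\gamma_0$ has a square-integrable density with respect to the corresponding marginal of $\pi$.*

*Then, for every $B$,*

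$$\limsup_{t\to\infty}\chi^2\big(\mathcal L(Z_t)\,\|\,\pi\big)\le\frac{1-(1-\varepsilon)^2}{(1-\varepsilon)^2-(1-g)^2}.\tag{2}$$

When (L) holds and $\tau<\infty$, lower semicontinuity gives the same bound for $\mu_B$. In particular, events that are rare under $\pi$ remain rare in the output, however long the buffer. We show next that this fails once $\varepsilon$ exceeds $g$.

## 4. Accept–reject inner samplers

Suppose that an inner iteration is one trial of an accept–reject routine for $\pi(\cdot\mid\gamma)$. The trial fails with probability $r(\gamma)\le\rho<1$, in which case the old value is kept. Then

$$K_\gamma(\theta,\cdot)=\{1-s(\gamma)\}\,\delta_\theta+s(\gamma)\,\pi(\cdot\mid\gamma),\qquad s(\gamma)=1-E\,r(\gamma)^G.\tag{3}$$

Thus $s\ge1-\varepsilon$ with $\varepsilon=E\rho^G$, and both (L) and (U) hold. In this section we assume that, for some $k_0\ge1$ and $c_0>0$,

$$c_0\,\pi_\Gamma\le P^{k_0}(\gamma,\cdot)\le c_0^{-1}\pi_\Gamma\quad\text{for all }\gamma.\tag{D}$$

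This implies $\tau<\infty$. It holds whenever $P$ is irreducible on a finite space.

### 4.1. The limiting distribution

The operator $Qf=s\cdot Pf$ describes the ideal chain killed with probability $1-s(\gamma)$ at each step. Under (D), the densities of $Q^{k_0}$ are bounded above and away from zero, so the positive operator theorem of Birkhoff (1957) applies. It provides $\lambda>0$, a probability measure $\nu_*$, a function $\varphi$ bounded above and away from zero, and constants $C<\infty$ and $q<1$, such that

$$\nu_*Q=\lambda\nu_*,\qquad Q\varphi=\lambda\varphi,\qquad\|\lambda^{-k}Q^kf-\nu_*(f)\varphi\|_\infty\le Cq^k\|f\|_\infty.\tag{4}$$

The measure $\nu_*$ is the quasi-stationary distribution, that is, the limiting law of the killed chain given survival. It is equivalent to $\pi_\Gamma$, and $\lambda=\nu_*(s)$.

Let $\nu_t=B^{-1}\sum_{j=0}^{B-1}\delta_{\gamma_{t-j}}$ be the empirical distribution of the buffer.

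**Theorem 4.1.** *Suppose that*

a. *the inner run has the form* (3)*, with $\inf s>0$; and*

b. *condition* (D) *holds.*

*Then there is a constant $C$, depending only on $\pi$ and $s$, such that in stationarity*

$$E\,|\nu_t(f)-\nu_*(f)|\le C\,\|f\|_\infty B^{-1/2}$$

*for all $B$ and all bounded measurable $f$. In particular, the $\gamma$-marginal of $\mu_B$ is within $CB^{-1/2}$ of $\nu_*$ in total variation. Moreover, $\nu_*=\pi_\Gamma$ if and only if $E_\pi\{s(\gamma)\mid\theta\}$ is almost surely constant.*

The buffer acts as a population in which values of $\gamma$ with a fast inner sampler leave more descendants. The equation $\nu_*Q=\lambda\nu_*$ is the quasispecies equation of Eigen (1971), with fitness $s$ and mutation kernel $P$.

### 4.2. Fixed and geometric run lengths

Define the worst-case bias of long buffers for a given target by

$$b(\varepsilon)=\sup_{1-\varepsilon\le s\le1}\ \limsup_{B\to\infty}\|\mu_B-\pi\|_{TV}.$$

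**Corollary 4.2.** *Suppose that* (D) *holds. Then, for $0<\varepsilon<1$,*

$$b(\varepsilon)\ge\frac12-\frac g\varepsilon .$$

*Consequently $b(\varepsilon)\ge1/4$ if $\varepsilon\ge4g$. Conversely, $b(\varepsilon)<1/4$ if $\varepsilon\le g/10$.*

Both bounds apply to each individual target. For fixed $G$ we have $\varepsilon=\rho^G$. For geometric $G$ with mean $m$ we have $\varepsilon=\rho/\{\rho+m(1-\rho)\}$. So, for fixed $\rho\in(0,1)$ and small $g$, the effort needed to keep the worst-case bias below $1/4$ is

$$G=\frac{\log(1/g)+O(1)}{\log(1/\rho)}\quad\text{for fixed runs},\qquad m\asymp\frac{\rho}{(1-\rho)\,g}\quad\text{for geometric runs}.$$

Geometric runs are exponentially more expensive because a run of length one has probability $1/m$.

### 4.3. A phase transition

Let $\theta$ and $\gamma$ be binary. For $p,\kappa\in(0,1)$, assign to the pairs $(\theta,\gamma)$ the probabilities

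$$\pi(0,0)=1-\kappa,\qquad\pi(1,0)=p\kappa,\qquad\pi(1,1)=(1-p)\kappa.\tag{5}$$

Use (3) with $s(1)=1$ and $s(0)=1-\varepsilon$. Put $\kappa'=\pi(\theta=1\mid\gamma=0)\le\kappa$. Then $P(1,0)=p$ and $P(0,1)=(1-p)\kappa'$, so $g=p+(1-p)\kappa'$, which tends to $p$ as $\kappa\to0$. Since $P^k(\gamma,\cdot)\ge\{1-(1-g)^k\}\pi_\Gamma$, we also have $\tau\le2+(\log2)/p$ for every $\kappa$.

**Theorem 4.3.** *Fix $p,\varepsilon\in(0,1)$ in the model* (5)*.*

a. *Although $\pi(\gamma=1)\to0$ as $\kappa\to0$,*
$$\lim_{\kappa\to0}\lim_{B\to\infty}\mu_B(\gamma=1)=\max\{0,\,1-p/\varepsilon\}.$$

b. *If $\varepsilon<p$, then for all $\kappa$ and $B$, any two runs satisfy*
$$\|\mathcal L(W_n)-\mathcal L(W_n')\|_{TV}\le B(1-p+\varepsilon)^{\lfloor n/B\rfloor-1}.$$

c. *If $\varepsilon>p$, there is $c>0$ with the following property. For all large $B$ and all $\kappa\le e^{-2cB}$, the runs started from all zeros and from all ones satisfy $\|\mathcal L(W_n)-\mathcal L(W'_n)\|_{TV}\ge1/2$ for every $n\le e^{cB}$.*

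By part (a), no finite bound like (2) exists when $\varepsilon>g$. By part (c), with $p$ small and $\varepsilon$ just above $p$, the constant $1/6$ in Theorem 3.1 cannot be replaced by any number above $\log2$. The transition is a form of Eigen's error threshold. Above it, the buffer creates a nearly absorbing region that the ideal sampler does not have.

## 5. Gaussian target distributions

The same scale $\varepsilon\approx g$ appears when the inner routine is a Gibbs sampler. Let $\theta=(x,x')$, and let $(x,x',\gamma)$ be trivariate Gaussian with $x'$ and $\gamma$ conditionally independent given $x$. An inner sweep updates $x'$ and then $x$. Let $R\in(0,1)$ be the squared correlation of $x$ and $\gamma$, so that $g=1-R$. Let $\rho\in(0,1)$ be the squared partial correlation of $x$ and $x'$ given $\gamma$.

After an affine change of variables, $x\mid\gamma\sim N(\gamma,1)$, the mean of $x$ is zero and $\operatorname{Var}_\pi(x)=1/g$. Algorithm 1.1 becomes

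$$x_t=A_tx_{t-1}+(1-A_t)\gamma_{t-J_t}+(1-A_t^2)^{1/2}\zeta_t,\qquad\gamma_t=Rx_t+R^{1/2}\zeta_t',\tag{6}$$

where $A_t=\rho^{G_t}$ and the $\zeta_t,\zeta_t'$ are independent standard normal variates.

**Theorem 5.1.** *For each $B$, the recursion* (6) *has a unique stationary distribution with finite second moments. Its mean is zero, and the variance $V_B$ of $x_t$ satisfies*

$$\lim_{B\to\infty}\frac{V_B}{\operatorname{Var}_\pi(x)}=1-\frac{R(1-\omega)}{1-\omega R^2},\qquad\omega=\frac{E(1-\rho^G)^2}{E(1-\rho^{2G})}<1.$$

A long buffer therefore understates the posterior variance. For fixed $G$, with $g$ and $\rho^G$ small, the fraction lost is approximately $\rho^G/(g+\rho^G)$. Table 1 compares two choices of $G$ with the same expected cost.

**Table 1.** Percentage of the variance of $x$ lost as $B\to\infty$, from Theorem 5.1 with $\rho=1/2$.

| Inner run | $g=0.5$ | $g=0.1$ | $g=0.01$ |
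|---|---|---|---|
| $G=10$ | 0.1 | 0.9 | 8.9 |
| Geometric, mean 10 | 7.8 | 37.9 | 86.5 |

## 6. Exact inner draws

If step 2b is an exact draw, then $\gamma_t\sim P(\gamma_{t-J_t},\cdot)$. This is a mixture transition model in the sense of Raftery (1985), and it has no bias. We now ask whether the buffer improves precision.

For $h\in L^2(\pi_\Gamma)$ with mean zero, let $c_k$ be the stationary autocovariances of $h(\gamma_t)$. The asymptotic variance is $\sigma_B^2=c_0+2\sum_{k\ge1}c_k$. The lag-two risk of Levine et al. (2005) is $c_0+2c_1+2c_2$. Let $\mathcal E_h$ be the spectral measure of $h$ for $P$.

**Theorem 6.1.** *Suppose that $K_\gamma(\theta,\cdot)=\pi(\cdot\mid\gamma)$ and $\tau<\infty$. Then*

$$c_k=\int\frac{\ell}{B-(B-1)\ell}\,\mathcal E_h(d\ell)\qquad(1\le k\le B),$$

$$\sigma_B^2=\sigma_1^2+\int\frac{(B-1)\ell^2}{(1-\ell)\{B-(B-1)\ell\}}\,\mathcal E_h(d\ell).$$

*In particular, $\sigma_1^2\le\sigma_B^2\le\frac{B+1}2\sigma_1^2$. Unless $Ph=0$, the asymptotic variance is strictly increasing in $B$ and the lag-two risk is strictly decreasing in $B$.*

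The factor $(B+1)/2$ is approached as $\mathcal E_h$ concentrates near one. The lower bound agrees with Weibel (2025), who shows that, for compact reversible kernels, a path minimizes the variance of a tree-indexed average among trees of a given size.

## 7. Discussion

### 7.1. Implementation

- *Buffer length.* The choice $B=1$ preserves $\pi$ for every $G$, and it minimizes the asymptotic variance in the setting of Theorem 6.1. If a buffer is kept, $\pi$ can be preserved by storing $\theta$ with each $\gamma$ and starting the inner run from the stored pair.
- *Random run lengths.* Among distributions with a given integer mean, a fixed $G$ minimizes $E\rho^G$, by Jensen's inequality. Levine et al. report a mean of 9.93 and a standard deviation of 9.85 for $G$, and take the spread as evidence against a fixed value. A geometric distribution with that mean already has standard deviation 9.42.
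- *Objective functions.* A variance criterion does not measure the bias found in Sections 4 and 5. By Theorem 6.1, its lag-two approximation can also rank buffers in exactly the wrong order.

### 7.2. Scope

We have assumed a proper posterior, a fixed distribution for $G$, and an exact draw in step 2c. The implementation of Levine et al. also adapts its parameters and uses a Hastings step for $\gamma$, which we do not analyze. We have not verified (L), (U) or (D) for the frailty posterior, and we make no claim about the size of the error in their data analysis.

## Appendix A. Convergence proofs

### A.1. Proof of Theorem 3.1

In stationarity $Z_{t-J_t}$ has law $\mu_B$. By (1), $\mu_B=(1-\varepsilon)\mu_BT+\varepsilon\eta$ for some probability measure $\eta$. Iterating this identity and using $\|\eta'T^k-\pi\|_{TV}\le2^{-\lfloor k/\tau\rfloor}$ for any probability measure $\eta'$, we obtain

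$$\|\mu_B-\pi\|_{TV}\le\varepsilon\sum_{k\ge0}2^{-\lfloor k/\tau\rfloor}=2\varepsilon\tau.$$

For the mixing bound, fix $n$ and a measurable function $f$ of the window with values in $[0,1]$. A *description at time $t$* is a triple $D=(S,a,F)$. Here $S\subseteq\{t-B+1,\dots,t\}$, each $u\in S$ has an *age* $a(u)\in\{0,\dots,\tau-1\}$, and $F$ is a measurable $[0,1]$-valued function of $(y_u)_{u\in S}$. Its value is

$$v(D,W_t)=\int F(y)\prod_{u\in S}T^{a(u)}(Z_u,dy_u).$$

We construct random descriptions $D_n,\dots,D_0$, with a law not depending on the initial state, such that

$$E\{f(W_n)\mid W_t=w\}=E\,v(D_t,w).\tag{A.1}$$

Let $D_n$ consist of the whole window, with all ages zero and $F=f$.

If $t\notin S$, put $D_{t-1}=D_t$. Otherwise let $a=a(t)$. The variable $Z_t$ appears only in the factor $T^a(Z_t,dy_t)$, and we integrate it out using (1). To do so, remove $t$ from $S$, draw $u$ uniformly from $\{t-B,\dots,t-1\}$, and make one of the following moves.

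| Probability | New factor | Inserted into $S$ |
|---|---|---|
| $\varepsilon$ | $HT^a(Z_u,Z_{t-1},\cdot)$ | $u$ and $t-1$, with age 0 |
| $1-\varepsilon$, if $a+1<\tau$ | $T^{a+1}(Z_u,\cdot)$ | $u$, with age $a+1$ |
| $(1-\varepsilon)/2$, if $a+1=\tau$ | $2T^\tau(Z_u,\cdot)-\pi$ | $u$, with age 0 |
| $(1-\varepsilon)/2$, if $a+1=\tau$ | $\pi$ | nothing |

An index that is inserted when already present receives age zero. All the factors are probability kernels. The factor $\pi$, and each factor depending only on indices that now have age zero, is integrated into $F$. This gives a description at time $t-1$ and preserves (A.1).

If the set $S_0$ of $D_0$ is empty, the value of $D_0$ is a constant. The distance in the theorem is therefore at most $\Pr(S_0\ne\emptyset)$.

Put $w(a)=1-a/(2\tau)$ for $0\le a\le\tau$, let $\beta=1/(4\tau B)$, and define

$$V_t=\sum_{u\in S_t}w(a(u))\,e^{-\beta u}.$$

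Inserting $u$ with age $a'$ adds at most $w(a')e^{-\beta u}$. This remains true when $u$ is already present, because resetting its age raises its weight by at most $1/2\le w(a')$. The last two moves add at most $w(\tau)e^{-\beta u}$ on average, since $w(\tau)=1/2$.

Removing $t$ subtracts $w(a)e^{-\beta t}$. For $\varepsilon\tau\le1/6$, the expected amount added is at most

$$e^{-\beta(t-B)}\{(1-\varepsilon)w(a+1)+2\varepsilon\}\le e^{-\beta t}e^{1/(4\tau)}\Big\{w(a)-\frac1{2\tau}+\frac{3\varepsilon}2\Big\}\le e^{-\beta t}w(a).$$

The last step uses $w(a)\le1$ and $e^x(1-x)\le1$. Hence $EV_0\le V_n\le Be^{1/4}e^{-\beta n}$. Since $V_0\ge1/2$ when $S_0\ne\emptyset$, and $2e^{1/4}<3$, the result follows. ∎

### A.2. Proof of Theorem 3.2

By (U), for every measurable $A$,

$$\Pr(\theta_t\in A)\le\varepsilon_1\Pr(\theta_{t-1}\in A)+\frac{1+\varepsilon_2}B\sum_{j=1}^BE\,\pi(A\mid\gamma_{t-j}).$$

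Conditional expectation is a contraction on $L^2$. So, by induction, each $\theta_t$ has a density $u_t\in L^2(\pi_\Theta)$. For $t>B$,

$$u_t\le\varepsilon_1u_{t-1}+\frac{1+\varepsilon_2}B\sum_{j=1}^B\widetilde Pu_{t-j}.$$

Put $M_t=\|u_t\|_2\ge1$. Since $\|\widetilde Pu\|_2^2\le1+(1-g)^2(\|u\|_2^2-1)$ for a density $u$, we have $M_t\le\Psi(\max_{1\le j\le B}M_{t-j})$, where

$$\Psi(M)=\varepsilon_1M+(1+\varepsilon_2)\{1+(1-g)^2(M^2-1)\}^{1/2}.$$

The function $\Psi$ is continuous and increasing, and $\lim_{M\to\infty}\Psi(M)/M\le1-g+\varepsilon<1$. Thus $(M_t)$ is bounded, and $M=\limsup M_t$ satisfies $M\le\Psi(M)$. As $(1-\varepsilon_1)/(1+\varepsilon_2)\ge1-\varepsilon$, this gives

$$(1-\varepsilon)^2M^2\le1+(1-g)^2(M^2-1).$$

Step 2c is exact, so $\chi^2(\mathcal L(Z_t)\|\pi)=M_t^2-1$ for $t\ge1$. Rearranging gives (2). ∎

### A.3. Proof of Theorem 4.1

Take a two-sided stationary run. Constants $C$ below depend only on $\pi$ and $s$. Put $\bar s_t=\nu_t(s)$. Then $\bar s_t\ge\inf s$ and $|\bar s_t-\bar s_{t-1}|\le1/B$.

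For bounded $f$, let $h(\theta)=\int f(\gamma)\,\pi(d\gamma\mid\theta)$. By (3),

$$h(\theta_u)=(1-\bar s_{u-1})h(\theta_{u-1})+\nu_{u-1}(Qf)+\xi_u,$$

where the $\xi_u$ are martingale differences bounded by $2\|f\|_\infty$. Therefore

$$f(\gamma_u)=\frac{\nu_{u-1}(Qf)}{\bar s_{u-1}}+\Big[\frac{\xi_u}{\bar s_{u-1}}+f(\gamma_u)-h(\theta_u)\Big]-\Big(\frac1{\bar s_{u-1}}-1\Big)\{h(\theta_u)-h(\theta_{u-1})\}.$$

The terms in square brackets are martingale differences bounded by $C\|f\|_\infty$. By summation by parts, the last term sums to at most $C\|f\|_\infty$ in absolute value over any $B$ consecutive times. Averaging over the buffer gives

$$\nu_t(f)=\bar\nu_t(f)+e_t(f),\qquad\bar\nu_t=\frac1B\sum_{j=1}^B\frac{\nu_{t-j}Q}{\bar s_{t-j}},$$

where $\bar\nu_t$ is a probability measure. Doob's maximal inequality, applied over $(k+1)B$ times, gives

$$E\max_{t-kB\le u\le t}|e_u(f)|\le C\|f\|_\infty\{(k+1)/B\}^{1/2}.\tag{A.2}$$

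By centering, we may assume $\nu_*(f)=0$. Put $f_k=\lambda^{-k}Q^kf$, so that $\|f_k\|_\infty\le Cq^k\|f\|_\infty$ by (4). Define $N_u(f)=\nu_u(f)/\nu_u(\varphi)$. Because $Qf_k=\lambda f_{k+1}$ and $Q\varphi=\lambda\varphi$, the ratio $\bar\nu_u(f_k)/\bar\nu_u(\varphi)$ is a weighted average of $N_{u-j}(f_{k+1})$, $1\le j\le B$. As $\varphi$ is bounded away from zero,

$$|N_u(f_k)|\le\max_{1\le j\le B}|N_{u-j}(f_{k+1})|+C|e_u(f_k)|+C\|f_k\|_\infty|e_u(\varphi)|.$$

Let $L_k=\max_{t-kB\le u\le t}|N_u(f_k)|$. By (A.2),

$$EL_k\le EL_{k+1}+Cq^k\|f\|_\infty\{(k+1)/B\}^{1/2}.$$

Also $L_k\le Cq^k\|f\|_\infty\to0$. Summing over $k$ gives $EL_0\le C\|f\|_\infty B^{-1/2}$. The first assertion follows because $|\nu_t(f)|\le\|\varphi\|_\infty L_0$. The total variation bound follows on taking expectations of $\nu_t(f)$.

By (4), $\nu_*$ is the only probability measure that is a left eigenvector of $Q$. By reversibility, $\pi_\Gamma Q$ has density $Ps$. So $\nu_*=\pi_\Gamma$ exactly when $Ps$ is almost surely constant. Since $P$ is nonnegative, this is equivalent to the vanishing of $\operatorname{Cov}_\pi(s,Ps)=\operatorname{Var}_\pi[E_\pi\{s(\gamma)\mid\theta\}]$. ∎

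### A.4. Proof of Corollary 4.2

The lower bound is trivial if $g=1$, so assume $g<1$. By (D), $P^{k_0}$ is Hilbert–Schmidt with a bounded kernel. Hence $P$ has a bounded, nonzero eigenfunction $f$ of mean zero with $Pf=(1-g)f$. Changing its sign if necessary, we may assume that $A=\{f>0\}$ has $\pi_\Gamma(A)\le1/2$.

Take $s=1$ on $A$ and $s=1-\varepsilon$ elsewhere. Then $Qf_+\ge(1-g)f_+$. Since $\nu_*(f_+)>0$, integrating against $\nu_*$ gives $\lambda\ge1-g$. But $\lambda=\nu_*(s)=1-\varepsilon\nu_*(A^c)$. Therefore $\nu_*(A^c)\le g/\varepsilon$, while $\pi_\Gamma(A^c)\ge1/2$. Theorem 4.1 now gives the lower bound.

If $\varepsilon\le g/10$, the right side of (2) satisfies

$$\frac{\varepsilon(2-\varepsilon)}{(g-\varepsilon)(2-g-\varepsilon)}\le\frac{2}{9\times0.9}<\frac14.$$

The upper bound follows because total variation is at most half the square root of $\chi^2$. ∎

### A.5. Proof of Theorem 4.3

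(a) Condition (D) holds with $k_0=1$. As $\kappa\to0$, the matrix $Q$ tends to a triangular matrix with diagonal entries $1-\varepsilon$ and $1-p$. So $\lambda\to\max\{1-\varepsilon,1-p\}$. Now use $\lambda=1-\varepsilon+\varepsilon\nu_*(\{1\})$ and Theorem 4.1.

(b) The algorithm can be realized as follows. If $\gamma^*=1$, put $\theta_t=1$. Otherwise keep $\theta_{t-1}$ with probability $\varepsilon$, and draw a Bernoulli$(\kappa')$ variate with probability $1-\varepsilon$. Then put $\gamma_t=\theta_t\xi_t$, where the $\xi_t$ are independent Bernoulli$(1-p)$ variates.

Drive both runs with the same random inputs, and let $d_t=\Pr(\theta_t\ne\theta_t')$. For $t>B$,

$$d_t\le\varepsilon d_{t-1}+\frac{1-p}B\sum_{j=1}^Bd_{t-j}.$$

By induction, $d_t\le(1-p+\varepsilon)^k$ for $t>kB$. A union bound over the window completes the proof.

(c) The function $F(x)=(1-p)x/(1-\varepsilon+\varepsilon x)$ has $F'(0)>1$. Choose $0<x<x'<F(x)$ with $x<1$, and choose $\eta>0$ with $(1-2\eta)x'\ge x$. Divide time into blocks of length $l=\lfloor\eta B\rfloor$, one of which starts at time 1. Call a block *good* if at least $x'l$ of its values $\gamma_t$ equal one. For the run started from all ones, regard $\gamma_t$ as one for all $t\le0$.

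Suppose that all earlier blocks are good. Throughout the current block, the buffer contains complete earlier blocks of total length at least $B-2l$. Its proportion of ones is therefore at least $x$, and

$$\Pr(\theta_t=1\mid\text{past})\ge x+(1-x)\varepsilon\theta_{t-1}.$$

During this block, $\theta_t$ can thus be coupled to dominate a chain $Y_t$, started from zero, with $\Pr(Y_t=1\mid Y_{t-1})=x+(1-x)\varepsilon Y_{t-1}$. Then $\gamma_t\ge Y_t\xi_t$, and the stationary mean of $Y_t\xi_t$ is $F(x)>x'$.

The chain $(Y_t,\xi_t)$ is finite and irreducible, and it does not depend on $\kappa$ or $B$. Its averages deviate from their stationary mean with exponentially small probability (Dembo and Zeitouni, 1998, Section 3.1). So there is $c_1>0$ such that, for large $l$, the current block fails to be good with conditional probability at most $e^{-c_1l}$. Hence $W_n$ contains a one with probability at least $1-ne^{-c_1l}$.

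The run started from all zeros remains there until time $n$ with probability at least $1-n\kappa$. Taking $c=c_1\eta/2$ proves the claim. ∎

### A.6. Proof of Theorem 5.1

Write $A=\rho^G$ and $\bar A=EA$. Drive two runs with the same inputs, and let $\Delta_t$ be the mean squared difference of their values of $x_t$. By convexity, for $t>B$,

$$\Delta_t\le\{\bar A+(1-\bar A)R^2\}\max_{1\le j\le B}\Delta_{t-j}.$$

Thus a sufficiently high power of the window kernel is a contraction in the quadratic Wasserstein distance. This gives existence and uniqueness, and the mean is zero by symmetry.

In stationarity $E\gamma_t^2=R^2V_B+R$. Convexity gives $V_B\le\bar AV_B+(1-\bar A)(R^2V_B+R)+1$, so $V_B$ is bounded in $B$.

Let $\bar x_t$ and $\bar\gamma_t$ be averages over the window. We have $x_t=\bar Ax_{t-1}+(1-\bar A)\bar\gamma_{t-1}+\xi_t$, with martingale differences $\xi_t$ of variance at most $V_B$. Averaging over $B$ times and using stationarity,

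$$\|\bar x_t\|_2\le\bar A\|\bar x_t\|_2+(1-\bar A)\|\bar\gamma_t\|_2+(V_B/B)^{1/2},\qquad\|\bar\gamma_t\|_2\le R\|\bar x_t\|_2+(R/B)^{1/2}.$$

Hence $\|\bar\gamma_t\|_2=O(B^{-1/2})$. Squaring (6) gives

$$V_B=E(A^2)V_B+E(1-A)^2\,(R^2V_B+R)+2E\{A(1-A)\}\,E(x_{t-1}\bar\gamma_{t-1})+1-E(A^2).$$

The cross term tends to zero, so $V_B\to(1+\omega R)/(1-\omega R^2)$. Multiplying by $1-R$ gives the result. ∎

### A.7. Proof of Theorem 6.1

Join each integer $t$ to $t-J_t$. Almost surely there are arbitrarily early times $u$ with $J_{u+j}=j$ for all $1\le j\le B$. Every later ancestral line passes through such a time, so the graph is a tree. The stationary sampler is a stationary $P$-chain indexed by this tree.

By reversibility, $c_k=\int r_k(\ell)\,\mathcal E_h(d\ell)$, where $r_k(\ell)=E\,\ell^{D_k}$ and $D_k$ is the tree distance from $0$ to $k$. Since $D_k\ge k/B$ and $0\le\ell\le1-g$, the $r_k$ are uniformly summable. Conditioning on $J_k$ gives

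$$r_0=1,\qquad r_k=\frac\ell B\sum_{j=1}^Br_{|k-j|}\quad(k\ge1).$$

The equations for $1\le k\le B$ form a contraction. Their unique solution is the constant $r=\ell/\{B-(B-1)\ell\}$.

Summing over all $k\ge1$ shows that $\Sigma=\sum_{k\ge1}r_k$ satisfies $\Sigma=\ell\{\Sigma+1+(B-1)r/2\}$. Hence

$$1+2\Sigma=\frac{1+\ell+(B-1)\ell r}{1-\ell},$$

which is the stated formula. The upper bound follows from $\ell r\le\ell^2\le(1+\ell)/2$.

For $0<\ell<1$, the quantity $(B-1)r$ is strictly increasing in $B$. The lag-two integrand is $1+2\ell+2\ell^2$ for $B=1$ and $1+4r$ for $B\ge2$. It is strictly decreasing in $B$, because $r$ is strictly decreasing and $2/(2-\ell)<1+\ell$. ∎
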